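\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\val}{\mathit{val}}

\title{Guaranteed quality of local and quasi-Walrasian equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what quality of equilibrium can be guaranteed from the size of a
discrete exchange economy, for the two graded notions defined by
Lehmann~\cite{Lehmann}. Every economy with $m$ items and monotone valuations has a
local equilibrium of quality $(r,s)$ whenever $0<rs\leq 1/\sqrt{m}$, and this
threshold is exact. The equilibrium can be chosen to be a $(1+rsm)$-approximation of
the optimal integral allocation, and no factor below $rsm$ can be guaranteed. It
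follows that an endowment effect of order $\sqrt{m}$ always suffices for an endowment
equilibrium, which closes a gap left open in~\cite{EFF}. Quasi-Walrasian equilibria of
positive quality exist whenever no agent values a bundle above the sum of the values
of its items. No larger class of valuations has this property, and for $m\geq 3$ the
quality guaranteed on this class is exactly $1/m$. For $n$ subadditive agents and any
number of items, quality $1/(n+1)$ is guaranteed. No quality above $1/n$ is, even for
submodular agents.

Keywords: indivisible items; local equilibria; quasi-Walrasian equilibria; endowment
effect
\end{abstract}

\section{Background} \label{sec:background}
With indivisible items, prices that equate supply and demand often do not exist. Kelso
and Crawford~\cite{KC} proved that they exist for gross substitutes valuations, and
Gul and Stacchetti~\cite{GS} showed that this class is, in a precise sense, maximal.
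Fu, Kleinberg and Lavi~\cite{FKL} asked for less. In their conditional equilibria no
agent wants to return his whole bundle and no agent wants to enlarge it. Such
equilibria exist for submodular agents, but not always for subadditive ones.

Lehmann~\cite{Lehmann} proposed to grade equilibria. His local equilibria of quality
$(r,s)$ relax the two requirements of a conditional equilibrium by factors $r$ and
$s$. He proved that they are $(1+\frac{1}{rs})$-approximations of the fractional
optimum, and that quality $(1,\frac{1}{a})$ is attainable when the valuations are
$a$-submodular, i.e., when acquiring items multiplies marginal values by at most $a$.
The parameter $a$ may be arbitrarily large, or infinite, already for two items. In an
appendix he also graded Walrasian equilibria: in a quasi-Walrasian equilibrium of
quality $q$ each agent obtains a fraction $q$ of the best utility available at the
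posted prices. He set this notion aside after finding an economy, with complementary
items, in which no positive quality is attainable.

The closest other results concern neighboring notions. Ezra, Feldman and
Friedler~\cite{EFF} considered agents who inflate the value of what they own. They
showed that, with $m$ items, an inflation of order $m$ always restores a Walrasian
equilibrium and that an inflation of order $\sqrt{m}$ may be needed, and they left the
gap open. Feldman, Shabtai and Wolfenfeld~\cite{FSW} obtained, for general valuations,
a bound of $m$ on the discrepancy of two-price equilibria. The counterpart of these
linear bounds for local equilibria is the guarantee $rs=1/m$.

\section{This paper} \label{sec:this}
Once equilibria are graded, one may ask how bad the best equilibrium of an economy of
a given size can be. Is there a positive quality that no choice of valuations can
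exclude? If so, what is it? We consider this question for both of Lehmann's notions.

For local equilibria the answer is exactly $rs=1/\sqrt{m}$, with no assumption on
complementarity. We also determine, up to an additive $1$ in the approximation factor,
how much social value must be given up for quality. For $1/m<rs\leq 1/\sqrt{m}$, the
factor that the best $(r,s)$-local equilibrium is guaranteed to achieve lies between
$rsm$ and $1+rsm$.

For quasi-Walrasian equilibria we know of no earlier existence result beyond those for
Walrasian equilibria. We find the largest class of valuations that contains the
unit-demand ones and guarantees a positive quality. It includes all subadditive
valuations, and its guarantee is exactly $1/m$ for $m\geq 3$. For subadditive
valuations there is also a guarantee that does not depend on the number of items. With
$n$ agents it lies between $1/(n+1)$ and $1/n$, and with two agents it is $1/2$. The
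same bounds hold for submodular valuations.

Several ingredients are borrowed. Comparing bundles of high value per item with the
bundle of all items is familiar from $O(\sqrt{m})$-approximation
algorithms~\cite{BN}; see also~\cite{LOS}. What is added here is a moving threshold
and prices that make the outcome stable. Example~\ref{ex:andor} is the classical
AND--OR economy (see~\cite{HKMN}), used as in the lower bound of~\cite{EFF}.
Theorem~\ref{the:maximal} is modeled on the maximality theorem of~\cite{GS}. The
technical lemma combines the minimal envied subsets of Chaudhury, Kavitha, Mehlhorn
and Sgouritsa~\cite{CKMS} with the prices of assignment markets~\cite{SS}.
Envy-freeness with payments and unallocated items also appears in~\cite{Subsidy}, and
we use that lemma only as a tool. The items in Theorem~\ref{the:upper} form a
partition system in the manner of Feige~\cite{Feige}.

\section{Plan of this paper} \label{sec:plan}
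Section~\ref{sec:defs} recalls the model and the two notions of equilibrium.
Section~\ref{sec:local} constructs local equilibria and shows that the construction is
sharp. Section~\ref{sec:endow} applies it to endowment effects.
Section~\ref{sec:quasi} determines which valuations guarantee quasi-Walrasian
equilibria of positive quality, and Section~\ref{sec:subadd} treats subadditive
agents. Section~\ref{sec:open} lists what remains open and
Section~\ref{sec:conclusion} concludes. The technical lemma is proved in
Appendix~\ref{sec:technical}.

\section{Exchange economies and their equilibria} \label{sec:defs}
An economy has a set $X$ of $m\geq 1$ items and a set $N$ of $n\geq 1$ agents. Agent
$i$ has a valuation $v_i:2^X\rightarrow\mathbb{R}$. Throughout the paper valuations
are monotone and satisfy $v_i(\emptyset)=0$. We write $v(j)$ for $v(\{j\})$ and
$v(A\mid S)$ for $v(A\cup S)-v(S)$. A valuation is {\em subadditive} if always
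$v(A\cup B)\leq v(A)+v(B)$, {\em submodular} if $v(j\mid S)$ does not increase as $S$
grows, and {\em unit-demand} if $v(A)=\max_{j\in A}v(j)$ for nonempty $A$. Each of
these classes contains the next.

An allocation $f$ gives disjoint bundles $S_i^f$ to the agents. It is {\em total} if
they cover $X$. Its value is $\val(f)=\sum_i v_i(S_i^f)$, and $M$ is the largest value
of an allocation. It is a $b$-approximation of the optimum if $M\leq b\,\val(f)$. A
price vector $p$ is nonnegative. We put $p(A)=\sum_{j\in A}p_j$, and call
$u_i(A)=v_i(A)-p(A)$ the utility of $A$ for agent $i$. The next two definitions are
those of~\cite{Lehmann}.

\begin{definition} \label{def:local}
Let $r,s>0$. A pair $(f,p)$ is an $(r,s)$-local equilibrium if unallocated items have
price $0$ and every agent $i$ satisfies:
\begin{enumerate}
\item {\bf Individual Rationality:} $v_i(S_i^f)\geq r\,p(S_i^f)$,
\item {\bf Outward Stability:} $s\,v_i(A\mid S_i^f)\leq p(A)$ for all
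$A\subseteq X-S_i^f$.
\end{enumerate}
\end{definition}

Note that $(f,p)$ has quality $(r,s)$ iff $(f,p/s)$ has quality $(rs,1)$. Existence
therefore depends only on the product $rs$.

\begin{definition} \label{def:quasi}
Let $0<q\leq 1$. A pair $(f,p)$ is a $q$-quasi-Walrasian equilibrium if unallocated
items have price $0$ and $u_i(S_i^f)\geq q\,u_i(A)$ for all $i\in N$ and
$A\subseteq X$.
\end{definition}

The case $q=1$ is a Walrasian equilibrium. We shall repeatedly use three consequences
of Definition~\ref{def:quasi}. Every agent has nonnegative utility. An agent of
utility $0$ has $u_i(A)\leq 0$ for every $A$. The utilities of the agents add up to
$\val(f)-p(X)$.

Caution: Appendix~E of~\cite{Lehmann} states that a $q$-quasi-Walrasian equilibrium is
a $(q,q)$-local equilibrium. This can fail for $q<1$. Let a single agent with
$v(A)=|A|$ hold one of two items, at zero prices. This is a
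$\frac12$-quasi-Walrasian equilibrium, but it violates Outward Stability for every
$s>0$. The two notions have to be treated separately.

\section{Existence of local equilibria} \label{sec:local}
We shall sell the items in successive lots. In every lot but possibly the last, each
single item is priced at the most that any agent would pay for {\em all} the items
still unsold. No later sale can make such an item attractive to another agent. When no
buyer of the required kind is left, the remaining items go to one agent at a uniform
price.

\begin{theorem} \label{the:local}
Let $r,s>0$ and $rs\leq 1/\sqrt{m}$. In any economy with $m$ items, for any allocation
$g$, there is an $(r,s)$-local equilibrium $(f,p)$ such that $f$ is total and
\[
\val(g)\:\leq\:(1+rsm)\,\val(f).
\]
In particular, some $(r,s)$-local equilibrium is a $(1+rsm)$-approximation of the
optimum.
\end{theorem}
\begin{proof}
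Put $t=rs$ and $G_i=S_i^g$. It is enough to build a $(t,1)$-local equilibrium. We
maintain bundles $S_i$, initially empty, and the set $P$ of unsold items, initially
$X$. As long as $P\neq\emptyset$, compute
\[
K\:=\:\max_{i\in N}\,v_i(P\mid S_i)
\]
and apply the first of the following rules that is applicable. To sell $A$ to $i$ is
to move it from $P$ to $S_i$ and to fix the prices of its items for good.
\begin{enumerate}
\item If, for some $i$, the set $A=G_i-S_i$ is a nonempty subset of $P$ and
$v_i(A\mid S_i)\geq tK|A|$, sell $A$ to $i$ at price $K$ per item.
\item If, for some $i$ and some nonempty $A\subseteq P$, one has
$v_i(A\mid S_i)>\frac{K}{tm}|A|$, sell $A$ to $i$ at price $K$ per item.
\item Sell $P$ to an agent $i$ with $v_i(P\mid S_i)=K$, at price $\frac{K}{tm}$ per
item.
\end{enumerate}
After at most $m$ sales we have a total allocation $f$ and prices $p$. Call
$v_i(A\mid S_i)$ the {\em gain} of the sale of $A$ to $i$. The gains of the sales to
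$i$ add up to $v_i(S_i^f)$.

For Individual Rationality it is enough to see that the gain of each sale is at least
$t\,p(A)$. For Rule~1 this is the condition of the rule. For Rule~2 it holds because
$\frac{1}{tm}\geq t$. For Rule~3 the gain is $K$, and $t\,p(P)=K|P|/m\leq K$.

For Outward Stability, let $A$ be nonempty and disjoint from $S_i^f$. Consider the
first sale that involves an item of $A$, and let $S_i$, $P$ and $K$ be as they were
just before it. Then $S_i\subseteq S_i^f$ and $S_i^f\cup A\subseteq S_i\cup P$. If
that sale used Rule~1 or Rule~2, some item of $A$ has price $K$, and
\[
v_i(A\mid S_i^f)\:\leq\:v_i(S_i\cup P)-v_i(S_i)\:\leq\:K\:\leq\:p(A).
\]
If it used Rule~3, it was the last sale and it included all of $A$. Agent $i$ was not
the buyer, so $S_i^f=S_i$. Since Rule~2 was not applicable,
$v_i(A\mid S_i^f)\leq\frac{K}{tm}|A|=p(A)$.

It remains to compare $f$ with $g$. Let $S_i^*$, $P^*$ and $K^*$ describe the
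situation just before Rule~3 is used. If it is never used, let $S_i^*=S_i^f$,
$P^*=\emptyset$ and $K^*=0$. Give each item $j$ a charge $c_j$, equal to $0$ if $j$
was sold by Rule~1, to $p_j$ if it was sold by Rule~2, and to $tK^*$ if $j\in P^*$. In
every sale the total charge is at most $tm$ times the gain. Therefore
$c(X)\leq tm\,\val(f)$. We claim that, for every $i$,
\begin{equation} \label{eq:charge}
v_i(G_i)\:\leq\:v_i(S_i^*)+c(G_i).
\end{equation}
Rule~1 never sells an item of $G_i$ to an agent other than $i$. Suppose that Rule~2
does so at some point. Just before the first such sale, $G_i\subseteq S_i\cup P$, and
so $v_i(G_i)\leq v_i(S_i)+K$. Here $S_i\subseteq S_i^*$, and $K$ is the charge of an
item of $G_i$, which gives~(\ref{eq:charge}). If there is no such sale, then
$A=G_i-S_i^*$ is contained in $P^*$. Either $A$ is empty, or
$v_i(A\mid S_i^*)<tK^*|A|=c(A)$ because Rule~1 was not applicable. Again
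(\ref{eq:charge}) holds. Summing over the agents,
\[
\val(g)\:\leq\:\val(f)+c(X)\:\leq\:(1+tm)\,\val(f).
\]
\end{proof}

Given $g$, the construction needs only $O(nm)$ value and demand queries. Indeed,
Rule~2 is tested for agent $i$ by asking for his preferred bundle when $S_i$ is free,
the items of $P$ cost $\frac{K}{tm}$ each, and all others are prohibitively expensive.
If only existence matters, one may take for $g$ the empty allocation.

An example with two agents shows that the threshold $1/\sqrt{m}$ is exact, and that
the factor $1+rsm$ cannot be lowered by more than $1$.

\begin{example} \label{ex:andor}
Agent $1$ values $X$ at $1$ and all other bundles at $0$. Agent $2$ values every
nonempty bundle at $\delta$, where $0<\delta\leq 1$.
\end{example}

Let $(f,p)$ be an $(r,s)$-local equilibrium. There are two cases.
\begin{itemize}
\item Agent $2$ receives nothing. By his Outward Stability every price is at least
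$s\delta>0$. All items are then allocated to agent $1$, whose Individual Rationality
gives $rs\,\delta m\leq 1$.
\item Agent $2$ receives something, so that $\val(f)=\delta$. Outward Stability for
agent $1$ and Individual Rationality for agent $2$ give
$s\leq p(X-S_1^f)=p(S_2^f)\leq\delta/r$. Hence $rs\leq\delta$.
\end{itemize}
For $\delta=1/\sqrt{m}$ both cases give $rs\leq 1/\sqrt{m}$. In particular, the
largest $q$ such that every economy with $m$ items has a $(q,q)$-local equilibrium is
exactly $m^{-1/4}$.

Now fix $r$ and $s$ with $1/m<rs\leq 1/\sqrt{m}$, and take $\delta$ slightly above
$\frac{1}{rsm}$. The first case is impossible, so every $(r,s)$-local equilibrium has
value $\delta$, whereas $M=1$. No approximation factor below $rsm$ can be guaranteed.

As in~\cite{EFF}, subadditivity hardly raises the threshold. For $m\geq 2$, add $1$ to
agent $1$'s value for every nonempty bundle. Both valuations are then subadditive. The
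two cases give $rs\,\delta m\leq 2$ and $rs\leq\delta$, so that $rs\leq\sqrt{2/m}$
when $\delta=\sqrt{2/m}$.

\section{Endowment effects} \label{sec:endow}
In~\cite{EFF} an agent $i$ who owns $S$ values a bundle $Y$ at
$v_i(Y)+\gamma_i^S(S\cap Y)$, where the function $\gamma_i^S$ satisfies
$\gamma_i^S(Z)\leq\gamma_i^S(S)$ for all $Z\subseteq S$. An {\em endowment
equilibrium} is a total allocation $f$ with prices at which each bundle $S_i^f$
maximizes the utility of agent $i$, when he values bundles as the owner of $S_i^f$.

\begin{corollary} \label{the:endow}
Let $\gamma_i^S(S)=\sqrt{m}\,v_i(S)$, and let $\gamma_i^S(Z)=0$ for every proper subset
$Z$ of $S$. With this endowment effect, every economy with $m$ items has an endowment
equilibrium.
\end{corollary}
\begin{proof}
Take a total $(1/\sqrt{m},1)$-local equilibrium $(f,p)$ and write $S=S_i^f$. By
monotonicity and Outward Stability, for every bundle $Y$,
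\begin{equation} \label{eq:two}
v_i(Y)-p(Y-S)\:\leq\:v_i(S).
\end{equation}
Let $e=\sqrt{m}\,v_i(S)-p(S)$, which is nonnegative by Individual Rationality. The
endowed utility of $S$ is $v_i(S)+e$. By~(\ref{eq:two}), that of $Y$ is at most
$v_i(S)+e$ if $S\subseteq Y$, and at most $v_i(S)$ otherwise.
\end{proof}

Together with the lower bound in Proposition~7.2 of~\cite{EFF}, this shows that the
inflation needed is of order $\sqrt{m}$, for subadditive as well as for general
valuations. This answers the question in Section~1.5 there. Inequality~(\ref{eq:two})
also says that $f$, with high prices $p$ and low prices $0$, is a two-price
equilibrium in the sense of~\cite{FSW}. Its discrepancy is at most $\sqrt{m}$, i.e.,
$p(X)\leq\sqrt{m}\,\val(f)$. Note that the linear bounds of~\cite{EFF,FSW} concern an
optimal allocation, whereas our $f$ need not be optimal.

\section{Existence of quasi-Walrasian equilibria} \label{sec:quasi}
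For quasi-Walrasian equilibria some assumption on the valuations is needed, by the
example in~\cite{Lehmann}. We shall see that the right one is weaker than
subadditivity.

\begin{definition} \label{def:item}
A valuation $v$ is {\em item-bounded} if $v(A)\leq\sum_{j\in A}v(j)$ for every
$A\subseteq X$.
\end{definition}

\begin{theorem} \label{the:item}
An economy with $m$ items in which all valuations are item-bounded has a
$\frac{1}{m}$-quasi-Walrasian equilibrium.
\end{theorem}
\begin{proof}
The assignment market with values $v_i(j)$ has an equilibrium~\cite{SS}. This means
that there are an allocation $f$, giving each agent at most one item, and prices $p$,
zero on unallocated items, such that $u_i(S_i^f)\geq 0$ and $u_i(S_i^f)\geq u_i(j)$
for all $i$ and $j$. For any bundle $A$ we then have
$u_i(A)\leq\sum_{j\in A}u_i(j)\leq m\,u_i(S_i^f)$.
\end{proof}

This argument ignores all bundles of more than one item. Nevertheless the number
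$\frac1m$ is the best possible for $m\geq 3$, already with two agents.

\begin{example} \label{ex:item}
Let $2<b<m$. Both agents value $X$ at $b$ and every other nonempty bundle at $1$.
\end{example}

These valuations are item-bounded. Consider a $q$-quasi-Walrasian equilibrium. If one
agent received nothing, all prices would be at least $1$, and the other agent would
hold $X$ at a utility of at most $b-m<0$. So each holds a bundle of value $1$. Let $c$
be the larger of their two payments. Then $c\leq 1$ and $p(X)\leq 2c$, and for the
agent who pays $c$ we have $1-c\geq q(b-2c)>0$. Since $b-2c\geq b(1-c)$, it follows
that $q\leq 1/b$, and $b$ may be arbitrarily close to $m$.

The class of item-bounded valuations cannot be enlarged.

\begin{theorem} \label{the:maximal}
If a valuation $v$ is not item-bounded, there is an economy, made of one agent with
valuation $v$ and of unit-demand agents, that has no $q$-quasi-Walrasian equilibrium
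for any $q>0$.
\end{theorem}
\begin{proof}
Let $B$ be minimal, under inclusion, among the bundles for which
$\Delta=v(B)-\sum_{j\in B}v(j)$ is positive. Then $|B|\geq 2$, and we may choose
$\delta$ with $\Delta/|B|<\delta<\Delta$. Put $\rho_j=v(j)$ for $j\in B$ and
$\rho_j=v(X)+1$ for $j\notin B$. Agent $1$ has valuation $v$. Agent $2$ is
unit-demand, with value $\rho_j+\delta$ for $j\in B$ and $0$ for the other items.
There are $m+1$ further unit-demand agents, each with value $\rho_j$ for every item
$j$.

Suppose that $(f,p)$ is a $q$-quasi-Walrasian equilibrium. One of the further agents
receives nothing, so $e_j=p_j-\rho_j\geq 0$ for every $j$. Unallocated items have
$e_j=0$. So do the items held by the further agents, since their utilities are
nonnegative. Hence $e(B)\leq e(S_1^f)+e(S_2^f)$. Agents $1$ and $2$ value no bundle
above $v(X)$, so they hold only items of $B$.

If $S_1^f=B$, then agent $2$ receives nothing, so $e_j\geq\delta$ for every $j\in B$.
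The utility of agent $1$ is then at most $\Delta-\delta|B|<0$, which is impossible.

Otherwise $S_1^f$ is a proper subset of $B$. By the minimality of $B$ we have
$u_1(S_1^f)\leq-e(S_1^f)$, and so both sides are $0$. The utility of agent $2$ is
nonnegative, so $e(S_2^f)\leq\delta$. Therefore
$u_1(B)=\Delta-e(B)\geq\Delta-\delta>0$, which is impossible for an agent of utility
$0$.
\end{proof}

For any $a>1$, the valuation that gives $1$ to each of two items and $1+a$ to the pair
is $a$-submodular and is not item-bounded. Thus $a$-submodularity guarantees no
positive quasi-Walrasian quality, however close $a$ is to $1$.

\section{Subadditive economies} \label{sec:subadd}
In Example~\ref{ex:item} the quality tends to $0$ although there are only two agents.
This cannot happen with subadditive valuations.

\begin{theorem} \label{the:subadd}
An economy with $n$ subadditive agents and any number of items has a
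$\frac{1}{n+1}$-quasi-Walrasian equilibrium.
\end{theorem}
\begin{proof}
Take the allocation $f$ and the payments $c_k$ of Lemma~\ref{the:technical} in
Appendix~\ref{sec:technical}. Divide each $c_k$ equally among the items of $S_k^f$,
and give price $0$ to the items in the unallocated set $P$. The lemma says that
$u_i(T)\leq u_i(S_i^f)$ whenever $T$ is contained in one of the $n+1$ sets
$S_1^f,\ldots,S_n^f,P$. These sets partition $X$. By subadditivity, for any bundle $A$,
\[
u_i(A)\:\leq\:u_i(A\cap P)+\sum_{k\in N}u_i(A\cap S_k^f)\:\leq\:(n+1)\,u_i(S_i^f).
\]
\end{proof}

Almost nothing can be gained by assuming that the agents are submodular.

\begin{theorem} \label{the:upper}
For every $n\geq 2$ and every $q$ with $\frac1n<q\leq 1$, there is an economy with $n$
submodular agents that has no $q$-quasi-Walrasian equilibrium.
\end{theorem}
\begin{proof}
Choose an integer $k\geq 2$ with $qn(1-\frac1k)\geq 1$. Let $X=\{1,\ldots,k\}^n$, so
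that $m=k^n$. The {\em slices} of agent $i$ are the $k$ sets
$X_{i,h}=\{x\in X: x_i=h\}$. Define
\[
v_i(A)\:=\:|A|-m^{-k}\prod_{h=1}^{k}|A\cap X_{i,h}|.
\]
The marginal value of an item of $X_{i,h}-A$ is
$1-m^{-k}\prod_{l\neq h}|A\cap X_{i,l}|$. It is positive and does not increase with
$A$, so $v_i$ is a submodular valuation. We have $v_i(A)\leq|A|$, with equality iff
$A$ misses one of the slices of $i$.

Every allocation $f$ has $\val(f)<m$. Otherwise $f$ would be total and each $S_i^f$
would miss some slice $X_{i,h_i}$. But then nobody would hold the item
$(h_1,\ldots,h_n)$.

Suppose that $(f,p)$ is a $q$-quasi-Walrasian equilibrium, and put
$Y=\sum_{x\in X}\max(0,1-p_x)$. For each agent $i$, some slice of $i$ contributes at
most $Y/k$ to this sum. The items outside this slice whose price is below $1$ form a
bundle of utility at least $(1-\frac1k)Y$ for $i$. Summing over the agents,
\[
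Y\:\leq\:qn\Bigl(1-\frac1k\Bigr)Y\:\leq\:\sum_{i\in N}u_i(S_i^f)
\:=\:\val(f)-p(X)\:<\:m-p(X)\:\leq\:Y,
\]
a contradiction.
\end{proof}

For two agents the bound of Theorem~\ref{the:upper} is attained.

\begin{theorem} \label{the:two}
An economy with two subadditive agents has a $\frac12$-quasi-Walrasian equilibrium.
\end{theorem}
\begin{proof}
If some total allocation lets each agent weakly prefer his bundle to the other's, then
zero prices will do, by subadditivity. Otherwise, in every partition of $X$ into two
sides, both agents strictly prefer the same side. Moving the items one by one from one
side to the other, we find a partition $X=L\cup\{j\}\cup R$ such that both agents
prefer $X-L$ to $L$ and $X-R$ to $R$.

Let $F_i$ be the one of $L$ and $R$ that agent $i$ prefers, ties being broken
arbitrarily. Put $W_1=X-F_2$, $W_2=X-F_1$ and $b_i=v_i(W_i)-v_i(F_i)$. The bundle
$W_i$ is either $F_i\cup\{j\}$ or $X-F_i$, so $b_i\geq 0$. Say $b_1\geq b_2$. Give
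$W_1$ to agent $1$ and $F_2$ to agent $2$. Set $p_j=b_1$ and all other prices to $0$.
Each agent $i$ then has utility $v_i(F_i)$.

A subset of $W_i$ that contains $j$ has utility at most $v_i(W_i)-b_i=v_i(F_i)$ for
$i$. Any other subset of $W_i$, and any subset of $X-W_i$, lies in $L$ or in $R$, and
so also has utility at most $v_i(F_i)$. By subadditivity no bundle has utility above
$2v_i(F_i)$.
\end{proof}

The economies of Theorem~\ref{the:upper} have exponentially many items. Our last
example shows that low quality also occurs with about as many items as agents.

\begin{example} \label{ex:few}
There are $m=2k$ items, in two groups $C$ and $D$ of $k\geq 2$ items each. For each
group there are $k-1$ unit-demand agents, who value a bundle at $1$ if it meets that
group and at $0$ otherwise. One more agent, agent $0$, has the submodular valuation
$v_0(A)=|A|-|A\cap C|\,|A\cap D|/k$.
\end{example}

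No agent values a bundle above its size. In an allocation of value $m$, every item
would be allocated and each unit-demand agent would hold at most one item, from his
own group. Agent $0$ would then hold items of both groups and value his bundle below
its size. So every allocation has value less than $m$. In a $q$-quasi-Walrasian
equilibrium $p(X)\leq\val(f)$, and therefore $y=\max_j(1-p_j)$ is positive.

If a group contains an item of price below $1$, its $k-1$ agents all have positive
utility, and each holds one of its items. Agent $0$ thus holds at most two items of
price below $1$, and his utility is at most $2y$. In a group where $y$ is attained,
each of the $k-1$ agents has utility at least $qy$, and so holds an item of that group
of price at most $1-qy$. These $k-1$ items have utility at least $(k-1)qy$ for agent
$0$. Hence $2y\geq q^2(k-1)y$, that is, $q\leq 2/\sqrt{m-2}$.

\section{Summary and open questions} \label{sec:open}
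The quality guaranteed by the number of items is $rs=1/\sqrt{m}$ for local equilibria
with arbitrary valuations. It is $q=1/m$ for quasi-Walrasian equilibria with
item-bounded valuations, when $m\geq 3$. The quasi-Walrasian quality guaranteed by the
number of subadditive, or submodular, agents is asymptotic to $1/n$.

Some gaps remain. For $n\geq 3$, can $\frac{1}{n+1}$ be replaced by $\frac1n$ in
Theorem~\ref{the:subadd}? The loss comes only from the unallocated set. As a function
of $m$ alone, the quasi-Walrasian guarantee for subadditive or submodular agents lies
between $1/m$ and $O(1/\sqrt{m})$, by Theorem~\ref{the:item} and
Example~\ref{ex:few}. What is its order? Can the factor $1+rsm$ in
Theorem~\ref{the:local} be replaced by $\max(1,rsm)$? Finally, the proof of
Theorem~\ref{the:subadd} gives no polynomial algorithm. Can such an equilibrium be
found with polynomially many queries?

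\section{Conclusion: two uses of prices} \label{sec:conclusion}
Neither notion of equilibrium is uniformly easier to attain. Submodular economies
always have local equilibria of quality $(1,1)$, but their best quasi-Walrasian
quality may be arbitrarily small. Economies of two subadditive agents always have
quasi-Walrasian equilibria of quality $\frac12$, but their best product $rs$ may be
arbitrarily small.

The constructions suggest why. In a local equilibrium prices protect what has been
allocated. A price may be very high as long as the owner can bear it, and the
difficulty is that he may have many items to protect. In a quasi-Walrasian equilibrium
prices must also leave each agent a share of the surplus he sees in the market. A
surplus left to one agent may be seen by all the others, and the difficulty is that
there may be many of them.

\appendix

\section{A technical lemma} \label{sec:technical}
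The following lemma is needed for Theorem~\ref{the:subadd}. It does not assume
subadditivity. We take $N=\{1,\ldots,n\}$.

\begin{lemma} \label{the:technical}
In any economy there are an allocation $f$ and payments $c_i$, with
$0\leq c_i\leq v_i(S_i^f)$, such that the numbers $U_i=v_i(S_i^f)-c_i$ satisfy, for
all $i,k\in N$:
\begin{enumerate}
\item $U_i\geq v_i(S_k^f)-c_k$,
\item $U_i\geq v_i(T)$ for every proper subset $T$ of $S_k^f$,
\item $U_i\geq v_i(T)$ for every set $T$ of unallocated items.
\end{enumerate}
In particular, $c_k=0$ whenever $S_k^f$ is empty.
\end{lemma}
\begin{proof}
Call $(f,c)$ {\em admissible} if $0\leq c_i\leq v_i(S_i^f)$ for all $i$ and
conditions~1 and~2 hold. The empty allocation with zero payments is admissible. There
are finitely many allocations, and for each the admissible payments form a compact
set. We may therefore choose an admissible pair that maximizes
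\[
\val(f)+\sum_{i\in N}U_i .
\]
Suppose that it violates condition~3. Among the sets $T$ of unallocated items such
that $v_i(T)>U_i$ for some agent $i$, choose one, $S_0$, that is minimal under
inclusion. Write $S_k=S_k^f$ for $k\in N$. The bundles $S_0,\ldots,S_n$ are disjoint.
By condition~2 and the minimality of $S_0$,
\begin{equation} \label{eq:proper}
U_i\geq v_i(T)\quad\mbox{for all $i\in N$, $0\leq k\leq n$ and $T\subsetneq S_k$.}
\end{equation}
Put $c_0=\max_i\,(v_i(S_0)-U_i)>0$.

We now treat these $n+1$ bundles as the goods of an assignment market. Let
$d=(d_0,\ldots,d_n)$ satisfy $0\leq d_k\leq c_k$ for all $k$. Say that an index $k$ is
{\em best} for agent $i$ if it maximizes $v_i(S_k)-d_k$. Say that $(\sigma,d)$ is
{\em valid} if $\sigma:N\rightarrow\{0,\ldots,n\}$ is one-to-one and $\sigma(i)$ is
best for $i$, for every $i$. The choice $\sigma(i)=i$ and $d=c$ is valid, by
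condition~1 and the definition of $c_0$. By compactness there is a valid pair
$(\sigma,d)$ that minimizes $\sum_k d_k$. Let $k_0$ be the index that $\sigma$ leaves
unassigned.

We claim that $\sigma$ can be chosen so that $d_{k_0}=0$. Draw an arc from $k$ to
$\sigma(i)$ whenever $k$ is best for $i$. Let $R$ be the set of indices reachable from
$k_0$, including $k_0$. An agent $i$ with $\sigma(i)\notin R$ has no best index in
$R$. If $d_k>0$ for all $k\in R$, we can therefore lower all these prices by the same
small amount and keep a valid pair, contrary to minimality. So there is a simple path
$k_0,k_1,\ldots,k_l$ with $d_{k_l}=0$. For $h=1,\ldots,l$, move the agent assigned to
$k_h$ to the index $k_{h-1}$, which is also best for him. The pair remains valid, and
the unassigned index is now $k_l$. This proves the claim.

With this $\sigma$, let $f'$ give $S_{\sigma(i)}$ to agent $i$ for the payment
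$c'_i=d_{\sigma(i)}$. The new utilities satisfy
\[
U'_i\:=\:\max_{0\leq k\leq n}\,\bigl(v_i(S_k)-d_k\bigr)\:\geq\:v_i(S_i)-d_i
\:\geq\:U_i\:\geq\:0 .
\]
The pair $(f',c')$ is admissible: condition~1 follows from validity, and condition~2
from~(\ref{eq:proper}). Since the unassigned bundle has price $0$,
\[
\val(f')\:=\:\sum_{i\in N}U'_i+\sum_{k=0}^{n}d_k
\:\geq\:\sum_{i\in N}\bigl(v_i(S_i)-d_i\bigr)+\sum_{k=0}^{n}d_k
\:=\:\val(f)+d_0 .
\]
Thus neither the value nor any utility has decreased. If $d_0>0$, the value has
strictly increased. If $d_0=0$, then $U'_i\geq v_i(S_0)>U_i$ for some agent $i$.
Either way the choice of $(f,c)$ is contradicted, and so condition~3 holds.
\end{proof}

\end{document}
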